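# Learning, Statistical Efficiency, and the E-Stability Principle

Claude

*Autonomous unpublished manuscript*

Agents estimate a smooth parametric model which would be correct if their beliefs stayed fixed, and their estimates then alter the distribution of the data. Their estimator may be any function of the history. It is shown that, apart from borderline eigenvalues, E-stability decides whether a rational expectations equilibrium is locally stable after a long initial sample, in two cases. Either the estimator ignores the order of the observations and has positive large deviation (Bahadur) efficiency, or its efficiency exceeds an explicit number less than one. For a scalar belief in an exponential family this number is exact: below it some estimator reverses the verdict of E-stability. These results assume that outcomes are i.i.d. at fixed beliefs. The second case extends, with a cruder threshold, to linear normal economies with lagged endogenous variables.

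## 1. INTRODUCTION

How far does the stability of a rational expectations equilibrium depend on the statistical method used to learn it? Bray [3] considered agents whose method is appropriate in equilibrium but ignores the effect of their forecasts on the data. She regarded such methods as reasonable, and analysed two of them in an asset market with a feedback parameter $k$. Ordinary least squares (OLS), updated every period, leads to rational expectations if $k>-1$. OLS applied afresh to successive long batches of data does so only if $|k|<1$. She concluded that stability varies with the procedure.

The later literature has nevertheless settled on one criterion. Let $T(b)$ be the belief which would be correct if agents acted on the belief $b$. An equilibrium is *E-stable* if it is a linearly stable rest point of $\dot b=T(b)-b$. In Bray's market this means $k>-1$. The *E-stability principle* of Evans and Honkapohja [9] holds that this condition governs statistical learning.

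The principle has been established for particular algorithms, notably least squares (Bray and Savin [4], Marcet and Sargent [14]). Esponda, Pouzo and Yamamoto [8] derive a corresponding differential inclusion for Bayesian learners. It can fail for stochastic gradient algorithms (Barucci and Landi [2], Giannitsarou [12]; see also [6, 10]). All these arguments start from a formula for the estimator. They do not say which property of least squares is responsible, or whether an equally good estimator would select other equilibria.

Here no formula is assumed. The estimator is judged only by its accuracy in the agents' own model, in which there is no feedback. Accuracy is measured by a locally uniform version of Bahadur's [1] efficiency, a number between zero and one. For smooth economies whose outcomes are i.i.d. at fixed beliefs, and excluding borderline eigenvalues, there are three results on local stability.

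1. E-stability is necessary and sufficient for every estimator which has positive efficiency and ignores the order of the observations.
2. It is necessary and sufficient for every estimator whatever whose efficiency exceeds an explicit number $\bar e<1$.
3. For a scalar belief in an exponential family, $\bar e$ cannot be lowered. Below it, some estimator destabilizes an E-stable equilibrium, and some estimator stabilizes an E-unstable one.

The second result has a counterpart for linear normal economies with lags. The first has a global, almost sure version in Bray's market, for estimators which are exponentially consistent under mixtures and are truncated to a compact interval.

The main step is an inequality which confines an efficient estimator to a neighbourhood of the time average of the true parameters. It rests on a change of measure, as in [1]. The treatment of order uses the method of types [7] and the device, familiar from bandit problems [13], of drawing observations in advance. Stability then follows from a frequency domain lemma of control theory [15]. Tetlow and von zur Muehlen [16] have applied robust control to learning, perturbing the agents' model rather than their estimator. Farina and Perdomo [11] treat general no-regret algorithms under feedback, but their conclusion concerns a mixture of the forecasts rather than the forecasts themselves.

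Section 2 sets out the model and Section 3 derives the inequality. Section 4 contains the main proposition. Section 5 shows that $\bar e$ is exact and returns to Bray's market. Section 6 concludes. The longer proofs are in the Appendix.

## 2. THE MODEL

At each date $t=1,2,\dots$ agents hold a belief $b_t\in\mathbb R^q$, act on it, and observe an outcome $Z_t$. Their statistical model is a family of distributions $P_\theta$ with positive densities $f_\theta$, where $\theta$ ranges over an open subset of $\mathbb R^d$. Given the past, $Z_t$ has distribution $P_{F(b_t)}$. Thus $F$ describes temporary equilibrium.

If outcomes were i.i.d. with distribution $P_\theta$, the correct belief would be $\psi(\theta)$, for example a vector of regression coefficients. Hence $T=\psi\circ F$. A *rational expectations equilibrium* is a fixed point $b^*$ of $T$. Let $\theta^*=F(b^*)$.

ASSUMPTION 1. *$F$ and $\psi$ are continuously differentiable near $b^*$ and $\theta^*$, and $L=D\psi(\theta^*)$ has rank $q$.*

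ASSUMPTION 2. *Near $\theta^*$, the map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$, and $E_\eta\log^2(f_\eta/f_\theta)$ is bounded. The Fisher information $I$ at $\theta^*$ is nonsingular. The divergence $K(\eta,\theta)=E_\eta\log(f_\eta/f_\theta)$ satisfies*

$$2K(\eta,\theta)=(1+o(1))\,(\eta-\theta)'I(\eta-\theta)\qquad\text{as }\eta,\theta\to\theta^*. \tag{2.1}$$

Assumption 2 holds in every regular exponential family. It therefore covers normal models, and models with finitely many outcomes of unknown positive probability.

Choose affine coordinates in which $b^*=0$, $\theta^*=0$, and both $I$ and the Cramér–Rao bound $LI^{-1}L'$ are identity matrices. Distances between beliefs are then measured in standard errors. Write

$$G=DF(0),\qquad A=LG=DT(0),\qquad \Lambda=A-\mathrm{Id},$$

and let $\lambda$ be the largest real part of an eigenvalue of $\Lambda$. The equilibrium is *E-stable* if $\lambda<0$ and *E-unstable* if $\lambda>0$.

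An *estimator* $g$ is a sequence of measurable functions $g_t=g_t(Z_1,\dots,Z_t)$ with values in $\mathbb R^q$. It is *order-invariant* if each $g_t$ is symmetric in its arguments. The symbol $P_\theta$ will also denote i.i.d. sampling from $P_\theta$.

DEFINITION. The *efficiency* $e(g)$ is the supremum of the $c\in[0,1]$ for which there is an $R_0>0$ such that, for each $|\theta|\le R_0$ and $0<\varepsilon\le R_0$,

$$P_\theta\big(|g_t-\psi(\theta)|>\varepsilon\big)\le\exp(-ct\varepsilon^2/2)\qquad\text{for all large }t. \tag{2.2}$$

Bahadur's bound [1] rules out $c>1$. In a regular exponential family maximum likelihood has efficiency one, by Chernoff's bound. If it is applied to a fraction $e$ of the sample it has efficiency $e$.

In a *learning process* agents hold an initial belief $b^0$ for $n$ periods and then follow their estimator:

$$b_t=b^0\quad(t\le n),\qquad b_{t+1}=g_t\quad(t\ge n).$$

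A large $n$ plays the part of the small initial gain in the usual local convergence theorems [9].

DEFINITION. The equilibrium is *stable under $g$* if, for every $R>0$ and every $b^0$ sufficiently close to $0$,

$$P\big(|g_t|\le R\text{ for all }t\ge n,\text{ and }g_t\to0\big)\to1\qquad\text{as }n\to\infty.$$

It is *unstable under $g$* if there are an $R>0$, and beliefs $b^0$ arbitrarily close to $0$, for which

$$P\big(|g_t|>R\text{ for some }t\ge n\big)\to1\qquad\text{as }n\to\infty.$$

## 3. ESTIMATES AND PAST BELIEFS

Call a process an *$R$-process* if each $b_t$ is a function of $Z_1,\dots,Z_{t-1}$, $|b_t|\le R$, and $Z_t$ has conditional distribution $P_{\eta_t}$, where $\eta_t=F(b_t)$. The beliefs need not be generated by $g$. Let

$$\bar\eta_t=\frac1t\sum_1^t\eta_i,\qquad V_t=\frac1t\sum_1^t|\eta_i-\bar\eta_t|^2 .$$

A statement about date $t$ holds *ultimately* if the probability that it holds for all $t\ge t_0$ tends to one as $t_0\to\infty$, uniformly over the processes under consideration. For each process it then holds almost surely for all large $t$.

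If a martingale $M_t$, starting at zero, has increments with second moments at most $C$, then $P(\sup_{t\ge t_0}|M_t|/t>\delta)\le2C/(t_0\delta^2)$ (Chow [5]). So $|M_t|/t\le\delta$ ultimately. I refer to this as the law of large numbers. Throughout, $C$ is a constant which may change from line to line but does not depend on $t$, $n$ or $\delta$.

LEMMA 1. *Let $c>0$ and $R_0$ satisfy (2.2), and let $\psi$ be Lipschitz on the ball $|\theta|\le R_1$, where $R_1\le R_0$. Suppose that for each $\theta$ in this ball, and each $R$-process, there are random variables $\ell_t(\theta)$ and $D_t(\theta)\ge0$ with the following properties.*

(i) *For a fixed $M$, every real $x$, and every event $E$ determined by $g_t$,*

$$P(E,\ \ell_t(\theta)\le x)\le(t+1)^M\exp(x)\,P_\theta(E). \tag{3.1}$$

(ii) *For each $\delta>0$, ultimately $2\ell_t(\theta)/t\le D_t(\theta)+\delta$.*

(iii) *Ultimately $D_t$ is at most $cR_0^2/2$ on the ball and has a fixed Lipschitz constant there.*

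*Then for each $\delta>0$, ultimately*

$$c\,|g_t-\psi(\theta)|^2\le D_t(\theta)+\delta\qquad\text{for all }|\theta|\le R_1 .$$

*Proof.* Fix $\theta$ and $\varepsilon\le R_0$. From (2.2) and (3.1), for large $t$,

$$P\big(|g_t-\psi(\theta)|>\varepsilon,\ 2\ell_t/t\le c\varepsilon^2-\delta\big)\le(t+1)^M\exp(-t\delta/2).$$

This is summable. So, using (ii), ultimately $|g_t-\psi(\theta)|>\varepsilon$ implies $c\varepsilon^2\le D_t(\theta)+2\delta$. Applying this to a fine finite grid of values of $\varepsilon$ gives

$$c\min\{|g_t-\psi(\theta)|,R_0\}^2\le D_t(\theta)+3\delta .$$

For small $\delta$, (iii) shows that the minimum is not $R_0$. A fine finite grid of values of $\theta$, with the Lipschitz bounds, extends the inequality to the whole ball with $4\delta$ in place of $3\delta$. As $\delta$ is arbitrary, the lemma follows. ■

PROPOSITION 1. *Suppose that $e(g)>0$, that $\gamma>0$, and that either*

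(a) *$\gamma^2>(1-e(g))/e(g)$, or*

(b) *$g$ is order-invariant.*

*If $R$ is small enough, then for each $\delta>0$, ultimately*

$$|g_t-\psi(\bar\eta_t)|^2\le\gamma^2V_t+\delta. \tag{3.2}$$

*Proof.* Case (b) is proved in the Appendix. In case (a) choose $c<c_1<e(g)$ with $\kappa=c/(1-c)>\gamma^{-2}$. Let

$$\ell_t(\theta)=\sum_1^t\log\frac{f_{\eta_i}(Z_i)}{f_\theta(Z_i)} .$$

This is the log likelihood ratio of the process against $P_\theta$, so (3.1) holds with $M=0$. By (2.1) and the law of large numbers, (ii) and (iii) hold for small $R_1$ and $R$, with $c_1$ in place of $c$ and $D_t(\theta)=(c_1/c)\,t^{-1}\sum|\eta_i-\theta|^2$. Lemma 1 gives, ultimately,

$$c\,|g_t-\psi(\theta)|^2\le|\bar\eta_t-\theta|^2+V_t+\delta\qquad\text{for all }|\theta|\le R_1. \tag{3.3}$$

Write $a=g_t-\psi(\bar\eta_t)$. Setting $\theta=\bar\eta_t$ shows that $a$ is small when $R$ and $\delta$ are small. So $\theta=\bar\eta_t-\kappa L'a$ also lies in the ball. For this choice $|\bar\eta_t-\theta|=\kappa|a|$ and $g_t-\psi(\theta)=(1+\kappa)a+o(|a|)$. Hence

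$$\{c(1+\kappa)^2-\kappa^2-o(1)\}\,|a|^2\le V_t+\delta,$$

where $o(1)$ tends to zero with $R$ and $\delta$. Since $c(1+\kappa)^2-\kappa^2=\kappa>\gamma^{-2}$, (3.2) follows. ■

An estimator may notice that the parameter has been moving, and react to this in any way. Proposition 1 limits the size of the reaction. Every drifting history is also a possible, though unlikely, sample from each fixed $P_\theta$, and an efficient estimator cannot afford a large error on it.

## 4. LEARNING WITH AN ARBITRARY ESTIMATOR

For any $z\ge0$ which is not the real part of an eigenvalue of $\Lambda$, let

$$H(z)=\frac1{1+2z}\ \sup_{\operatorname{Re}s=z}\big\|s\,G\,(s\,\mathrm{Id}-\Lambda)^{-1}\big\|^2 ,$$

where the norm is the operator norm. This is finite. Define the *critical efficiency* by

$$\bar e=\frac{\bar H}{1+\bar H}<1,\qquad
\bar H=\begin{cases}H(0)&\text{if }\lambda<0,\\ \inf_{0<z<\lambda}H(z)&\text{if }\lambda>0.\end{cases} \tag{4.1}$$

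The main result is the following.

PROPOSITION 2. *Let Assumptions 1 and 2 hold, and let $\lambda\ne0$. Suppose either that $e(g)>\bar e$, or that $g$ is order-invariant and $e(g)>0$. Then the equilibrium is stable under $g$ if it is E-stable, and unstable under $g$ if it is E-unstable.*

*Proof.* By hypothesis there are a $\gamma$ to which Proposition 1 applies, and a $z$, such that $\gamma^2H(z)<1$. Here $z=0$ if $\lambda<0$, and $0<z<\lambda$ otherwise.

The Kalman–Yakubovich–Popov lemma (Rantzer [15, Theorem 1]) states the following. Let $A_0$ have no imaginary eigenvalue. Let $\mathcal Q(m,a)$ be a real quadratic form, extended to complex vectors as a Hermitian form. Suppose that $\mathcal Q((s\,\mathrm{Id}-A_0)^{-1}a,a)<0$ for all $a\ne0$ and all imaginary $s$, including $s=\infty$. Then $2m'\Pi(A_0m+a)+\mathcal Q(m,a)$ is negative definite for some symmetric matrix $\Pi$.

Take $A_0=\Lambda-z\,\mathrm{Id}$ and $\mathcal Q=\gamma^2|G(\Lambda m+a)|^2-(1+2z)|a|^2$. The hypothesis of the lemma is then $\gamma^2H(z)<1$. So there are $\Pi$ and $\varepsilon\in(0,\frac14)$ such that, writing $\Delta=\Lambda m+a$,

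$$2m'\Pi(\Delta-zm)+\gamma^2|G\Delta|^2-(1+2z)|a|^2\le-4\varepsilon(|m|^2+|a|^2). \tag{4.2}$$

Choose $\zeta>0$ so that $(1+2z)\zeta\le\varepsilon$ and $\zeta|\Delta|^2\le2\varepsilon(|m|^2+|a|^2)$ for all $m$ and $a$.

Let $\tau$ be the first $t\ge n$ with $|g_t|>R$, and replace $b_t$ by $0$ for $t>\tau$. The result is an $R$-process which agrees with the learning process up to $\tau$. Define

$$m_t=\frac1t\sum_1^tb_i,\qquad \rho_t^2=\frac1t\sum_1^t|b_i|^2,$$

$$S_t=\frac1t\sum_1^t\big\{\gamma^2|G(b_i-m_t)|^2+\zeta|b_i-m_t|^2\big\}.$$

By Assumption 1, as $R\to0$,

$$\bar\eta_t=Gm_t+o(\rho_t),\qquad V_t^{1/2}=\Big(\frac1t\sum_1^t|G(b_i-m_t)|^2\Big)^{1/2}+o(\rho_t), \tag{4.3}$$

and $\psi(\bar\eta_t)=Am_t+o(\rho_t)$. Put $a_t=g_t-Am_t$. Note that $\rho_t^2=|m_t|^2+t^{-1}\sum|b_i-m_t|^2$. So (3.2) implies that, for small $R$ and each $\delta>0$, ultimately

$$|a_t|^2\le S_t+\zeta|m_t|^2+\delta. \tag{4.4}$$

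In particular (4.4) holds for all $t\ge n$ with probability tending to one as $n\to\infty$. The argument now proceeds on that event.

For $n\le t<\tau$ let $\Delta_t=b_{t+1}-m_t=\Lambda m_t+a_t$. The updating formulas for a mean and a variance give

$$(t+1)(m_{t+1}-m_t)=\Delta_t,\qquad(t+1)(S_{t+1}-S_t)\le\gamma^2|G\Delta_t|^2+\zeta|\Delta_t|^2-S_t .$$

Let $W_t=m_t'\Pi m_t+S_t$. When $n$ is large, $\Delta_t'\Pi\Delta_t/(t+1)\le\delta$. Using first (4.2) and then (4.4),

$$\begin{aligned}(t+1)(W_{t+1}-W_t)&\le2z\,m_t'\Pi m_t+(1+2z-2\varepsilon)|a_t|^2-2\varepsilon|m_t|^2-S_t+\delta\\&\le2zW_t-\varepsilon(S_t+|m_t|^2)+C\delta .\end{aligned} \tag{4.5}$$

The initial value is $W_n=b^{0\prime}\Pi b^0$.

Suppose that $\lambda<0$, so that $z=0$. Setting $a=0$ in (4.2) gives Lyapunov's inequality, so $\Pi$ is positive definite. The right side of (4.5) is then at most $-\varepsilon'W_t+C\delta$ for some $\varepsilon'\in(0,1)$. Hence $W_t\le\max\{W_n,C\delta/\varepsilon'\}$ for $n\le t\le\tau$. From (4.4), $|g_t|^2\le C(W_t+\delta)$. Therefore $\tau=\infty$ if $b^0$ and $\delta$ are small.

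For every $\delta>0$, (4.4) holds almost surely at all large $t$. So on $\{\tau=\infty\}$, $\limsup W_t\le C\delta/\varepsilon'$ for every $\delta$. Thus $W_t\to0$ and $g_t\to0$.

Suppose that $\lambda>0$. The equation $\dot m=(\Lambda-z\,\mathrm{Id})m$ has an exponentially growing solution. By (4.2) with $a=0$, $m'\Pi m\to-\infty$ along it. So there are arbitrarily small $b^0$ with $W_n=-w<0$. Take $\delta$ with $C\delta\le zw$. Induction on (4.5) gives $W_t\le-w$ and

$$W_{t+1}\le W_t-zw/(t+1)\qquad(n\le t<\tau).$$

But $W_t$ is bounded in an $R$-process, so $\tau$ is finite. ■

The order-invariant case does not use the rank condition on $L$, because positive efficiency has the same meaning in every norm. So $b$ may list the beliefs of finitely many agents, each applying a different order-invariant estimator to a different part of $Z_t$.

Instability cannot be strengthened to say that convergence has probability zero. In an exponential family, consider the estimator which reports $b^*$ whenever the maximum likelihood estimate is within $t^{-1/4}$ of it, and reports that estimate otherwise. It is order-invariant and has efficiency one. Yet if $b^0=b^*$ it stays at $b^*$ for ever with probability tending to one.

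The principle is most often applied to models with lagged variables. Consider the economy

$$y_t=T(b_t)x_t+\epsilon_t,\qquad x_{t+1}=B_1x_t+B_2y_t+\epsilon_t', \tag{4.6}$$

where $b_t$ is the matrix with which agents predict $y_t$ from $x_t$, and $x_1$ is given.

ASSUMPTION 3. *The shocks $\epsilon_t$ and $\epsilon'_t$ form independent i.i.d. normal sequences. The first has mean zero and nonsingular variance $\Omega$. The second may be degenerate and have nonzero mean. $T$ is continuously differentiable near a fixed point $b^*$. The matrix $B_1+B_2b^*$ has spectral radius less than one, and the stationary second moment matrix $\Gamma$ of $x_t$ at $b^*$ is nonsingular.*

Here $Z_t=(y_t,x_{t+1})$, $F=T$ and $\psi(\theta)=\theta$. The measure $P_\theta$ is the law of (4.6) with a constant $\theta$ in place of $T(b_t)$. Efficiency is defined by (2.2), with the information norm $|\theta|^2=\operatorname{tr}(\Omega^{-1}\theta\Gamma\theta')$. OLS has efficiency one, as the Appendix verifies.

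PROPOSITION 3. *Let Assumption 3 hold and let $\lambda\neq0$. There is an $e_1<1$ such that, under every estimator with $e(g)>e_1$, the equilibrium of (4.6) is stable if it is E-stable and unstable if it is E-unstable.*

## 5. THE CRITICAL EFFICIENCY

Return to Assumptions 1 and 2, and let the belief be a scalar. Write $\alpha=T'(b^*)=1+\lambda$ and $J=|G|^2$. In the original units, $J$ is the Fisher information about $b$ in a temporary equilibrium outcome, multiplied by the Cramér–Rao bound for $\psi$. It measures how visible the feedback is.

In this case

$$H(z)=\frac{J}{1+2z}\max\Big\{1,\frac{z^2}{(\lambda-z)^2}\Big\}.$$

When $\lambda>0$ this is smallest at $z=\lambda/2$. So (4.1) becomes

$$\bar e=\frac{J}{J+\max\{1,\alpha\}}. \tag{5.1}$$

PROPOSITION 4. *Let Assumption 1 hold, with $q=1$ and $\alpha\ne1$. Let the model be a regular exponential family, parametrized by the mean of its sufficient statistic. For every $e_0\in(0,\bar e)$ there is an estimator with efficiency greater than $e_0$ under which the equilibrium is unstable if it is E-stable, and stable if it is E-unstable. Under every $P_\theta$ this estimator almost surely coincides with maximum likelihood from some date on.*

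The estimator is designed for the given economy, and Proposition 2 shows that no such design works above $\bar e$. The last sentence of Proposition 4 explains why efficiency must be measured by large deviations. An estimator can have the smallest possible asymptotic variance and still reverse the verdict of E-stability.

Now consider Bray's market with known means [3, (A.6) and (A.7)]. The price and the return, measured from their means, are

$$p_t=\frac{v_t}{\bar b-b_t},\qquad r_t=kv_t+u_t. \tag{5.2}$$

Here $b_t$ is the slope which the uninformed traders use to forecast return from price, and $\bar b$ is a positive constant. The shocks $v_t$ and $u_t$ are independent, i.i.d. and normal, with mean zero and positive variances. The model is the family of centred bivariate normal distributions, and $\psi$ is the regression slope. Thus $T(b)=k(\bar b-b)$ and $\alpha=-k$. For $k\ne-1$ the equilibrium is $b^*=k\bar b/(1+k)$.

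The information about $b$ is $2/(\bar b-b^*)^2$ from the price, plus $k^2Ep_t^2/\sigma_u^2$ from the return given the price. The Cramér–Rao bound is $\sigma_u^2/Ep_t^2$. Hence $J=k^2+2\sigma_u^2/\sigma_v^2$, and

$$\bar e=\frac{k^2+2\sigma_u^2/\sigma_v^2}{k^2+2\sigma_u^2/\sigma_v^2+\max\{1,-k\}}. \tag{5.3}$$

Bray's condition $k>-1$ is therefore the local stability condition for every estimator more efficient than (5.3), and no smaller number has this property.

This also accounts for her two regimes. A rule which uses only the last completed batch is not order-invariant. Its efficiency is at most $\frac12$, since the batch in use and the batch being collected cannot both exceed half the sample. For $k>1$, where that rule fails, $\bar e>\frac12$.

For order-invariant estimators there is also a global result. Let $B$ be a compact interval which lies below $\bar b$ and contains $b^*$. For a probability measure $\nu$ on $B$, let $P_\nu=\int P_{F(b)}\,\nu(db)$, and let $\psi(\nu)=E(pr)/E(p^2)$ be the regression slope under this mixture.

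PROPOSITION 5. *In the market (5.2) let $k>-1$, and let $g$ be order-invariant. Suppose that for each $\nu$ and each $\varepsilon>0$, the probability that $|g_t-\psi(\nu)|>\varepsilon$ under i.i.d. sampling from $P_\nu$ tends to zero exponentially fast. If $b_1\in B$, and $b_{t+1}$ is the point of $B$ nearest to $g_t$, then $b_t\to b^*$ almost surely.*

Bray's theorem for OLS needs no truncation. Proposition 5 does, but it assumes nothing about the form of the estimator beyond symmetry.

## 6. CONCLUSIONS

In smooth economies with i.i.d. outcomes at fixed beliefs, the E-stability principle does not depend on the algebra of least squares. It follows from either of two things which agents who believe their model have reason to do: use the data nearly efficiently, or give no weight to the order in which the data arrived. Among estimators of positive efficiency, one which selects different equilibria must give up both. With a scalar belief in an exponential family, (5.1) states exactly how much efficiency it must give up.

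Apart from Proposition 5 the results are local. I have not shown that (4.1) is exact for vector beliefs, and the threshold in Proposition 3 is only sufficient.

## APPENDIX

The Appendix proves a lemma on order-invariant estimators, and uses it for Propositions 1(b) and 5. It then proves Propositions 3 and 4. For probability vectors, $K(\varphi,\pi)=\sum\varphi_j\log(\varphi_j/\pi_j)$.

LEMMA 2. *Let $Q$ have a positive density $f$. Let $C_1,\dots,C_M$ partition the outcome space, with $\pi_j=Q(C_j)>0$. Consider any process in which $Z_i$ has conditional distribution $P_i$, with positive density $f_i$. Let $C(Z)$ be the cell containing $Z$, let $\varphi_t$ be the vector of cell frequencies at $t$, and put*

$$\ell_t=\sum_1^t\log\frac{f_i(Z_i)\,Q(C(Z_i))}{f(Z_i)\,P_i(C(Z_i))}+tK(\varphi_t,\pi). \tag{A.1}$$

*Then $P(E,\ \ell_t\le x)\le(t+1)^M\exp(x)\,Q(E)$ for every event $E$ which is symmetric in $Z_1,\dots,Z_t$.*

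*Proof.* Define a second process $\tilde P$. At date $i$ it selects cell $C_j$ with probability $P_i(C_j)$, the same function of the past as before. It then draws $Z_i$ from $Q(\cdot\mid C_j)$. The sum in (A.1) is $\log(dP/d\tilde P)$.

This process can be generated by drawing in advance an infinite i.i.d. list from each $Q(\cdot\mid C_j)$, and taking the first unused entry of the selected list. On $\{\varphi_t=\varphi\}$ the sample is a rearrangement of the first $t\varphi_j$ entries of each list. Since $E$ is symmetric,

$$\tilde P(E,\ \varphi_t=\varphi)\le Q(E\mid\varphi_t=\varphi).$$

By the method of types [7, Theorem 11.1.4], $Q(\varphi_t=\varphi)\ge(t+1)^{-M}\exp(-tK(\varphi,\pi))$. On $\{\ell_t\le x,\ \varphi_t=\varphi\}$, $dP/d\tilde P\le\exp(x-tK(\varphi,\pi))$. Therefore

$$P(E,\ \ell_t\le x,\ \varphi_t=\varphi)\le(t+1)^M\exp(x)\,Q(E,\ \varphi_t=\varphi).$$

Summing over $\varphi$ proves the lemma. ■

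*Proof of Proposition 1(b).* Fix $0<c<e(g)$ and $\zeta=c\gamma^2/4$. For any finite partition into cells of positive probability, the vector $\pi(\theta)$ of cell probabilities is continuously differentiable. Its score at $0$ is the conditional expectation of the full score given the cell. Simple functions are dense in $L^2$, so the partition can be chosen to make the information in $\pi$ at least $(1-\zeta)\mathrm{Id}$. Taylor's theorem and (2.1) then give, near $0$,

$$2K(\eta,\theta)-2K(\pi(\eta),\pi(\theta))\le3\zeta|\eta-\theta|^2. \tag{A.2}$$

Define $\ell_t(\theta)$ by (A.1) with $Q=P_\theta$. Lemma 2 gives (3.1). The $i$th term of the sum in (A.1) has conditional mean $K(\eta_i,\theta)-K(\pi(\eta_i),\pi(\theta))$ and a bounded second moment. Ultimately $\varphi_t$ is arbitrarily close to $\bar\pi_t=t^{-1}\sum\pi(\eta_i)$. Also $2K(\bar\pi_t,\pi(\theta))\le C|\bar\pi_t-\pi(\theta)|^2$. So by (A.2), for small $R_1$ and $R$, Lemma 1 applies with

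$$D_t(\theta)=3\zeta\big(|\bar\eta_t-\theta|^2+V_t\big)+C|\bar\pi_t-\pi(\theta)|^2 .$$

Take $\theta=\bar\eta_t$. As $\pi$ is continuously differentiable, $|\bar\pi_t-\pi(\bar\eta_t)|=o(V_t^{1/2})$ as $R\to0$. Hence ultimately $c|g_t-\psi(\bar\eta_t)|^2\le4\zeta V_t+\delta$, which gives (3.2). ■

*Proof of Proposition 5.* Let $\nu_t$ be the empirical distribution of $b_1,\dots,b_t$. The first step is to show that $g_t-\psi(\nu_t)\to0$ almost surely.

Fix $\nu$ and $\varepsilon$, and let $c>0$ be such that the error probability under $P_\nu$ is at most $\exp(-ct)$ for large $t$. Take nested finite partitions of the plane, with cells of positive area, which generate the Borel sets. The divergence of $P_{F(b)}$ from $P_\nu$ is continuous in $b$, since the log densities are $O(1+p^2+r^2)$ uniformly on $B$. The divergences of the cell probabilities are continuous in $b$ and increase to it. By Dini's theorem, some partition makes the difference at most $c/4$ throughout $B$.

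Let $U$ be the set of $\nu'$ such that $|\psi(\nu')-\psi(\nu)|<\varepsilon$, and such that the cell probabilities of $P_{\nu'}$ have divergence less than $c/4$ from those of $P_\nu$. This is a weak neighbourhood of $\nu$. Define $\ell_t$ by (A.1) with $Q=P_\nu$. Almost surely, for large $t$, two implications hold.

- By the law of large numbers, $\nu_t\in U$ implies $\ell_t\le3ct/4$.
- By Lemma 2 and the Borel–Cantelli lemma, $\ell_t\le3ct/4$ implies $|g_t-\psi(\nu)|\le\varepsilon$.

Finitely many such neighbourhoods cover the compact set of measures on $B$. So $|g_t-\psi(\nu_t)|\le2\varepsilon$ for all large $t$, which completes the first step.

Now $\psi(\nu_t)$ is the average of the $T(b_i)$ with weights $(\bar b-b_i)^{-2}$. These weights are bounded above and away from zero. So $d_t=\psi(\nu_t)-b^*$ satisfies

$$d_{t+1}=(1-\beta_t)d_t-\beta_tk(b_{t+1}-b^*),$$

where $t\beta_t$ is bounded above and away from zero. By the first step, $b_{t+1}-b^*=\vartheta_td_t+o(1)$ for some $\vartheta_t\in[0,1]$. Thus

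$$d_{t+1}=\{1-\beta_t(1+k\vartheta_t)\}\,d_t+o(\beta_t).$$

Since $1+k\vartheta_t\ge\min\{1,1+k\}>0$, $d_t\to0$. Hence $b_t\to b^*$. ■

*Proof of Proposition 3.* Write coefficient matrices as vectors, measured from $b^*$, in coordinates which make the information norm Euclidean. Let $I_i$ be the positive semidefinite matrix of the quadratic form which sends a coefficient matrix $\theta$ to $|\Omega^{-1/2}\theta x_i|^2$. With $\eta_i=T(b_i)$, define

$$\bar I_t=\frac1t\sum_1^tI_i,\qquad N_t=\frac1t\sum_1^tI_i\eta_i,\qquad Q_t=\frac1t\sum_1^t\eta_i'I_i\eta_i .$$

Choose $z$ and a symmetric $\Pi$ such that

$$2N'\Pi(\Lambda-z\,\mathrm{Id})N\le-|AN|^2\qquad\text{for all }N. \tag{A.3}$$

If $\lambda<0$, take $z=0$ and $\Pi$ positive definite. If $\lambda>0$, take $z\in(0,\lambda)$ not the real part of an eigenvalue of $\Lambda$. In that case require also that $N'\Pi N\le-2|N|^2$ on the invariant subspace $U$ of the eigenvalues with real part above $z$. Such a $\Pi$ is obtained by solving Lyapunov's equation on $U$ and on the complementary invariant subspace, and rescaling.

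Next choose a small $h>0$. Put $\kappa=2/h^2$ and $e_1=c=\kappa/(1+\kappa)$. Then choose $\zeta\le h^2$ with $\zeta(2+3\kappa)^2\le1$, and finally a small $R$. The implied constants below depend only on $A$ and $\Pi$.

*Step 1: the regressors.* Let $x_t^*$ be the path generated by the same shocks with coefficient $b^*$. In a norm in which $B_1+B_2b^*$ has operator norm $\varrho<1$, every $R$-process satisfies

$$|x_{t+1}-x_{t+1}^*|\le(\varrho+CR)|x_t-x_t^*|+CR|x_t^*| .$$

So for small $R$, $E|x_t|^2$ is bounded and $\sum_1^t|x_i-x_i^*|^2\le CR^2\sum_1^t|x_i^*|^2$. The ergodic theorem for $x^*$ then shows that $\|\bar I_t-\mathrm{Id}\|\le\zeta$ ultimately.

*Step 2: the estimator.* Twice the log likelihood ratio against $P_\theta$ equals $\sum(\eta_i-\theta)'I_i(\eta_i-\theta)$ plus a martingale whose increments have bounded second moments. The proof of Lemma 1 does not use independence. It gives, ultimately and for all $\theta$ in a fixed small ball,

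$$c|g_t-\theta|^2\le Q_t-2N_t'\theta+(1+\zeta)|\theta|^2+\delta .$$

Write $\bar Q_t=Q_t+\delta$ and $a=g_t-N_t$. Taking $\theta=0$ gives $|g_t|^2\le2\bar Q_t$. The Cauchy–Schwarz inequality gives $|N_t|^2\le2Q_t$. So $\theta=N_t-\kappa a$ has norm at most $(2+3\kappa)\bar Q_t^{1/2}$, and lies in the ball when $R$ and $\delta$ are small. This choice gives $\kappa|a|^2\le2\bar Q_t$. Hence, for the learning process stopped at $\tau$ as before,

$$\eta_{t+1}=AN_t+O(h\bar Q_t^{1/2})\qquad(n\le t<\tau). \tag{A.4}$$

*Step 3: averaging.* Let $t\ge\max\{n,h^{-2}\}$ and $t'=\lceil(1+h)t\rceil$. By Step 1,

$$\frac1{t'}\sum_{t<i\le t'}I_i=h\,\mathrm{Id}+O(h^2),$$

and so $t^{-1}\sum_{t<i\le t'}\|I_i\|=O(h)$. For $t\le i\le\min\{t',\tau\}$, (A.4) and induction give $\bar Q_i\le2\bar Q_t$, and then $N_i=N_t+O(h\bar Q_t^{1/2})$. Thus, if $t'\le\tau$, $\eta_i=AN_t+O(h\bar Q_t^{1/2})$ for $t<i\le t'$, and

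$$N_{t'}=N_t+h\Lambda N_t+O(h^2\bar Q_t^{1/2}),\qquad Q_{t'}=Q_t+h(|AN_t|^2-Q_t)+O(h^2\bar Q_t).$$

Let $W_t=N_t'\Pi N_t+Q_t$. If $h$ is small enough, (A.3) gives

$$W_{t'}-W_t\le h\big(2zW_t-\tfrac12Q_t+\delta\big). \tag{A.5}$$

Apply this along the dates $n,n',n'',\dots$.

If $\lambda<0$, then $Q_t\le W_t\le CQ_t$. So $W_t\le\max\{W_n,C\delta\}$ along these dates, and $|g_i|^2\le4\bar Q_t$ between them. Hence $\tau=\infty$ for small $b^0$ and $\delta$. Convergence follows, as in Proposition 2, because every $\delta$ is eventually valid.

If $\lambda>0$, take a small nonzero $b^0\in U$ and let $\eta^0=T(b^0)$. Since $A$ maps $U$ invertibly onto itself, $\eta^0$ is within $o(|\eta^0|)$ of $U$. Also $N_n=\bar I_n\eta^0$ and $Q_n\le(1+\zeta)|\eta^0|^2$. Hence $W_n\le-|\eta^0|^2/2$. For small $\delta$, (A.5) makes $W$ fall by a fixed amount at each step. As $W$ is bounded, $\tau$ is finite. ■

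To see that OLS has efficiency one in (4.6), fix $\zeta>0$ and take $\theta$ near $b^*$. For each vector $u$, $(t^{-1}\sum(u'x_i)^2)^{1/2}$ is an $O(t^{-1/2})$-Lipschitz function of the normal shocks. So by Gaussian concentration $\|\bar I_t-\mathrm{Id}\|\le\zeta$, outside an event whose probability decays at an exponential rate independent of $\varepsilon$. The OLS error is $\bar I_t^{-1}$ times the average score. The score is a martingale with conditionally normal increments and quadratic variation $t\bar I_t$. Chernoff's bound in finitely many directions gives (2.2) with $c=1-O(\zeta)$ for small $\varepsilon$.

*Proof of Proposition 4.* Choose $\gamma$ so that $1/(1+\gamma^2)>e_0$ and $\mu=\gamma\sqrt J$ satisfies $\mu^2>\max\{1,\alpha\}$. This is possible by (5.1).

*Step 1: the estimator.* Let $X_i$ be the sufficient statistic of $Z_i$, and $\bar X_t$ its sample mean. Its variance at $\theta=0$ is the identity. Let $c<c'<1$. Chernoff's bound in finitely many directions gives a closed ball $D$, centred at $0$, such that

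$$P_\theta(|\bar X_t-\theta|>\varepsilon)\le C\exp(-c't\varepsilon^2/2) \tag{A.6}$$

for all $t$, all $\theta\in D$ and all $\varepsilon\le\operatorname{diam}D$. The Lipschitz constant $L_0$ of $\psi$ on $D$ tends to one as $D$ shrinks. Choose $c$ and $D$ so that $c/(L_0^2+\gamma^2)>e_0$.

Divide time into blocks $((l-1)^2,l^2]$ of length $n_l=2l-1$. Let $\xi_l$ be the point of $D$ nearest to the mean of the $X_i$ over block $l$. For $j^2\le t<(j+1)^2$ put

$$\bar\xi=\frac1{j^2}\sum_1^jn_l\xi_l,\qquad\hat V=\frac1{j^2}\sum_1^jn_l|\xi_l-\bar\xi|^2,$$

and let $\hat m=G'\bar\xi/J$ and $\hat\sigma=(\hat V/J)^{1/2}$. Define

$$g_t=\begin{cases}\psi(\bar\xi)-\alpha\hat m+\chi(\hat m,\hat\sigma)&\text{if }\hat V>j^{-1/2},\\ \psi(\bar X_t)&\text{otherwise.}\end{cases}$$

The second line is the maximum likelihood estimate, taken to be $0$ if it is undefined. The function $\chi$ is specified in Steps 4 and 5. It is homogeneous of degree one and satisfies $|\chi(m,\sigma)-\alpha m|\le\mu\sigma$.

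*Step 2: its efficiency.* Let $\theta\in D$. By (A.6), $E_\theta\exp(cn_l|\xi_l-\theta|^2/2)\le C$. In the first line of the definition,

$$|g_t-\psi(\theta)|^2\le\big(L_0|\bar\xi-\theta|+\gamma\hat V^{1/2}\big)^2\le\frac{L_0^2+\gamma^2}{j^2}\sum_1^jn_l|\xi_l-\theta|^2 .$$

The blocks are independent, so this exceeds $\varepsilon^2$ with probability at most $C^j\exp\{-cj^2\varepsilon^2/(2(L_0^2+\gamma^2))\}$. For small $\theta$ and $\varepsilon$, (A.6) gives a better bound for the second line. As $j^2/t\to1$ and $j/t\to0$, it follows that $e(g)\ge c/(L_0^2+\gamma^2)>e_0$.

Under any $P_\theta$, $j^2\hat V$ is at most the sum over blocks of $n_l$ times the squared error of the block mean. These terms are independent, with bounded means and variances. So $\hat V=O(1/j)$ almost surely, and the second line applies from some date on.

*Step 3: its behaviour under learning.* Consider the learning processes stopped at $\tau$, with $R$ so small that every $\eta_i$ lies in the interior of $D$. The average of $X_i-\eta_i$ over block $l$ has fourth moment $O(l^{-2})$, by Burkholder's inequality. It is therefore ultimately as small as desired. So is $\bar X_t-\bar\eta_t$.

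Within a block the belief is constant under the first line of the definition. Under the second line its variation is ultimately as small as desired. The only exception is the block containing $n$. That block, the current incomplete block, and any fixed number of early blocks have vanishing weight. Hence, for each $\delta>0$, ultimately for $n\le t\le\tau$,

$$|\bar\xi-\bar\eta_t|\le\delta,\qquad|\hat V^{1/2}-V_t^{1/2}|\le\delta .$$

Under the second line, $|\chi(\hat m,\hat\sigma)-\alpha\hat m|\le\gamma j^{-1/4}$. Let $\sigma_t^2=\rho_t^2-m_t^2$. By (4.3), for any $\zeta>0$, small $R$ and each $\delta>0$, ultimately

$$|\hat m-m_t|+|\hat\sigma-\sigma_t|+|g_t-\chi(\hat m,\hat\sigma)|\le\zeta\rho_t+\delta\qquad(n\le t\le\tau). \tag{A.7}$$

The remaining steps take place on the event that (A.7) holds, with $n$ large.

*Step 4: the case $\alpha<1$.* Take $\chi(m,\sigma)=\alpha m-\mu\sigma\operatorname{sgn}m$, with $\operatorname{sgn}0=1$. Then $|\chi(m,\sigma)-m|=|\lambda||m|+\mu\sigma$. So (A.7) gives

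$$|g_t-m_t|\ge|\lambda||m_t|+\mu\sigma_t-C(\zeta\rho_t+\delta).$$

Since $\mu>1$, for small $\zeta$ there is an $\varepsilon>0$ such that, for $n\le t<\tau$,

$$(t+1)(\sigma_{t+1}^2-\sigma_t^2)=\frac t{t+1}(g_t-m_t)^2-\sigma_t^2\ge\varepsilon\rho_t^2-C\delta .$$

Let $b^0\ne0$, take $\delta$ small relative to $b^0$, and suppose that $\tau=\infty$. For $n\le t\le2n$, $\rho_t^2\ge(b^0)^2/2$, and so $\sigma_{2n}^2\ge\varepsilon(b^0)^2/8$. Thereafter the inequality $\rho_t\ge\sigma_t$ makes $\sigma_t^2$ increase without bound, which is impossible. The equilibrium is unstable.

*Step 5: the case $\alpha>1$.* Let $\chi$ be odd in $m$, and for $m\ge0$ let

$$\chi(m,\sigma)=\begin{cases}\alpha m+\mu\sigma&\text{if }\lambda m^2>\sigma^2,\\ \max\{\alpha m-\mu\sigma,0\}&\text{otherwise.}\end{cases}$$

This rule first pushes beliefs away from equilibrium. That creates dispersion, which then permits it to pull them back.

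Put $\phi_t=m_t/\rho_t$ and $w_t=g_t/\rho_t$. For a constant $\kappa$ to be chosen, let $Y_t=\rho_t^2\exp(\kappa\phi_t^2)$. For $n\le t<\tau$,

$$\rho_{t+1}^2=\rho_t^2\Big(1+\frac{w_t^2-1}{t+1}\Big),\qquad m_{t+1}=\rho_t\Big(\phi_t+\frac{w_t-\phi_t}{t+1}\Big).$$

So, as long as $w_t$ is bounded,

$$(t+1)\log\frac{Y_{t+1}}{Y_t}=w_t^2-1+\kappa\,\Phi(\phi_t,w_t)+O(1/t), \tag{A.8}$$

where $\Phi(\phi,w)=1-\phi^2-(1-\phi w)^2$.

Let $\mathcal G$ be the closure of the graph of $w=\chi(\phi,\sigma)$, where $\sigma=(1-\phi^2)^{1/2}$ and $|\phi|\le1$. By symmetry it is enough to consider $\phi\ge0$. There $\mathcal G$ consists of three compact pieces.

- On the first, $\alpha\phi^2\ge1$ and $w=\alpha\phi+\mu\sigma$. Here $\mu\phi>1$, so $\phi w-1=(\alpha\phi^2-1)+\mu\phi\sigma>\sigma$. Thus $\Phi<0$.
- On the second, $\alpha\phi^2\le1$ and $w=\alpha\phi-\mu\sigma\ge0$. Here $\phi$ and $\sigma$ are positive, and
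$$1-\phi w=1-\alpha\phi^2+\mu\phi\sigma>\sigma(1-\sqrt\alpha\,\phi)+\sqrt\alpha\,\phi\sigma=\sigma .$$
Again $\Phi<0$.
- On the third, $w=0$. Here $\Phi=-\phi^2\le0$ and $w^2-1=-1$.

Hence, for large $\kappa$, $w^2-1+\kappa\Phi\le-1$ on $\mathcal G$.

If $\rho_t\ge\delta/\zeta$, then (A.7) and homogeneity put $(\phi_t,w_t)$ within $O(\zeta)$ of $\mathcal G$. For small $\zeta$, (A.8) then gives $\log(Y_{t+1}/Y_t)\le-1/(2(t+1))$. In all cases $|g_t|\le C(\rho_t+\delta)$. So if $\rho_t<\delta/\zeta$, then $Y_{t+1}\le C\delta^2/\zeta^2$. Therefore

$$\rho_t^2\le Y_t\le\max\{Y_n,\,C\delta^2/\zeta^2\}\qquad(n\le t\le\tau),$$

and $\tau=\infty$ when $b^0$ and $\delta$ are small. The same two bounds give $\limsup Y_t\le C\delta^2/\zeta^2$ for every $\delta$ which is eventually valid in (A.7). So $\rho_t\to0$ and $g_t\to0$. The equilibrium is stable. ■
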